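# LAGRANGE MULTIPLIERS ALONG SETS OF WEAK SHARP MINIMA IN SEMI-INFINITE OPTIMIZATION WITH APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how the Lagrange multipliers at different points of a set of weak sharp minima are related, weak sharpness being understood in the penalized sense of Zheng and Yang. For smooth semi-infinite problems with a compact metric index set, strictly complementary solutions are dense in the solution set near any local weak sharp minimum. If the index set is at most countable and the data are analytic, much more holds near such a point. The solution set is the closure of an open subset of an analytic manifold, the same constraints are active at all generic solutions, and the objective gap is identically a combination of finitely many constraint slacks with positive analytic coefficients. No convexity or further constraint qualification is assumed. These stronger conclusions can fail for two $C^\infty$ constraints, and for quadratic constraints over any uncountable compact metric index set. As an application, for polynomial problems with finitely many constraints, a compact feasible set, and a connected optimal set consisting of weak sharp minima, we reduce the existence of exact Schmüdgen and Krivine certificates to ideal membership. We also obtain a theorem of the alternative for calm systems of countably many analytic inequalities.

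**Key words.** semi-infinite optimization, weak sharp minima, strict complementarity, calmness, Positivstellensatz

**AMS subject classifications.** 90C34, 90C46, 49J52, 90C23

## 1. Introduction.

Weak sharp minima were introduced to carry the linear growth of a linear program away from its solution set over to nonlinear problems (see [3]). They are closely tied to error bounds and to the calmness of constraint systems (see [12]). For smooth and subsmooth problems with infinitely many constraints, they have been characterized by normal and tangent cones in [24, 25], and an exact formula for the related error bound modulus is given in [16].

This paper concerns the problem

$$\text{(SIP)}\qquad \min f(x)\ \text{ subject to }\ \phi(x,y)\le 0\ \text{ for all } y\in Y,$$

where $x$ ranges over $X=\mathbb R^m$, $Y$ is a nonempty compact metric space, $f$ is continuously differentiable, and $\phi$ and $\phi'_x$ are continuous on $X\times Y$. Put

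$$\Phi(x):=\max_{y\in Y}\phi(x,y),\qquad Z:=\{x:\Phi(x)\le0\},\qquad I_0(x):=\{y:\phi(x,y)=0\}.$$

For $\bar x\in Z$ let $S:=\{x\in Z: f(x)=f(\bar x)\}$. Following Zheng and Yang [25], we call $\bar x$ a *local weak sharp minimum* of (SIP) if there are $\eta,\delta>0$ with

$$\eta\, d(x,S)\le f(x)-f(\bar x)+[\Phi(x)]_+\quad\text{for all }x\in B(\bar x,\delta). \tag{1.1}$$

Their dual characterization of (1.1) provides a Lagrange multiplier at each point of $S$ near $\bar x$. It does not say how these multipliers, or the constraints that carry them, fit together as the point moves.

For a linear program the answer is the theorem of Goldman and Tucker [9]. If $J$ is the set of constraints active on all of $S$, then some solution has exactly the active set $J$, the set $S$ has nonempty interior in the affine subspace defined by $J$, and

$$f(x)-f(\bar x)+\sum_{y\in J}\lambda_y\,\phi(x,y)=0\quad\text{for all }x \tag{1.2}$$

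with constants $\lambda_y>0$. We ask how much of this follows from weak sharpness alone.

In the generality above, we prove that (1.1) makes strictly complementary solutions dense in $S$ near $\bar x$. The multipliers may nevertheless admit no continuous selection, and the dimension of $S$ may jump. Our main result is that neither defect occurs when $Y$ is at most countable and $f$ and all $\phi(\cdot,y)$ are analytic. Near $\bar x$, the constraints active throughout $S$ then define an analytic manifold, $S$ is the closure of its interior in that manifold, and

$$f(x)-f(\bar x)+\sum_{y\in F}\lambda_y(x)\,\phi(x,y)=0\quad\text{for all }x\text{ near }\bar x. \tag{1.3}$$

Here the $\lambda_y$ are positive analytic functions, and $F$ consists of at most $2r$ of those constraints, $r$ being the codimension of the manifold. Countability is the exact condition on $Y$ for this to hold for all analytic data.

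The closest earlier results are of three kinds. Weak sharpness was linked to strict complementarity for monotone affine problems by Ferris and Mangasarian [6] and Ferris and Pang [7]. Behling and Iusem [1] proved that a calm system of smooth *equations* has a manifold as its solution set; see [20] for related results on unconstrained minima. Our examples show that for inequalities smoothness is no longer enough. Finally, Burgdorf, Scheiderer, and Schweighofer [2, section 7] gave an exact positivity certificate for a polynomial on a *polytope* that vanishes on a face, is positive elsewhere, and has positive derivatives in the directions leaving that face.

Using (1.3), we extend the last result to finitely many nonlinear polynomial constraints. If the feasible set is compact and the optimal set is connected and consists of weak sharp minima, then an exact certificate exists if and only if the objective gap lies in an explicit ideal. The criteria of Marshall [18] and Nie [19] require isolated minimizers at which the constraints are regular, and other criteria use convexity (see, e.g., [5]). Here the optimal set may have any dimension, and the Mangasarian–Fromovitz and constant rank conditions may fail.

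Section 2 collects the known facts that we use. Section 3 contains the results on multipliers, the counterexamples, and a consequence for barrier methods. Polynomial problems are treated in section 4 and calmness in section 5.

## 2. Preliminaries.

We write $B(x,\delta)$ for an open ball and $B_X$ for the closed unit ball, and we identify $X$ with its dual. For a closed set $S$ and $u\in S$, let $T(S,u)$, $\hat N(S,u)$, and $N(S,u)$ be the tangent, Fréchet normal, and limiting normal cones. Thus $\hat N(S,u)$ is the polar of $T(S,u)$, and $N(S,u)$ consists of the limits of vectors in $\hat N(S,u_k)$ as $u_k\to u$ in $S$. If $u$ is a nearest point of $S$ to $x$, then $x-u\in\hat N(S,u)$ (cf. [21, Chapter 6]).

For $u\in X$ and $I\subset Y$, put

$$C(u,I):=\operatorname{co}\big(\{0\}\cup\{\phi'_x(u,y):y\in I\}\big),\qquad V(u,I):=\operatorname{span}C(u,I).$$

The set $C(u,I)$ is compact when $I$ is closed. Our starting point is the following part of [25, Theorem 3.1].

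**PROPOSITION 2.1.** *A point $\bar x\in Z$ is a local weak sharp minimum of* (SIP) *if and only if there are $\eta,\delta>0$ such that*

$$N(S,u)\cap\eta B_X\subset f'(u)+C(u,I_0(u))\quad\text{for all }u\in S\cap B(\bar x,\delta). \tag{2.1}$$

A *multiplier* at $u\in Z$ is a finite nonnegative Borel measure $\nu$ on $Y$ with

$$\operatorname{supp}\nu\subset I_0(u)\quad\text{and}\quad f'(u)+\int_Y\phi'_x(u,y)\,d\nu(y)=0.$$

We call $u$ *strictly complementary* if it has a multiplier whose support equals $I_0(u)$.

The next lemma is Steinitz's theorem (cf. [4]).

**LEMMA 2.1.** *An interior point of the convex hull of a set in $\mathbb R^r$, $r\ge1$, is interior to the convex hull of at most $2r$ points of that set.*

Analytic always means real analytic. Besides the analytic inverse function theorem, we need two standard facts (cf. [13]). The second follows by taking the $\gamma_j$ as coordinates and expanding in a power series.

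**LEMMA 2.2.** (a) *An analytic function on a connected analytic manifold that vanishes on a nonempty open subset vanishes identically.*

(b) *Let $\gamma_1,\dots,\gamma_r$ be analytic near $a$, vanish at $a$, and have linearly independent gradients there. If an analytic function $q$ vanishes on their common zero set near $a$, then $q=\sum_j a_j\gamma_j$ near $a$ with analytic $a_j$.*

## 3. Multipliers for smooth and analytic semi-infinite optimization problems.

In the results of this section, $\bar x$ is a local weak sharp minimum of (SIP), and $\eta,\delta$ are as in (2.1).

Fix a countable family $\mathcal K$ of nonempty closed subsets of $Y$ such that every open set is a union of members of $\mathcal K$. If $Y$ is at most countable, we take the family of singletons. Call $u\in S$ *typical* if each $K\in\mathcal K$ that meets $I_0(u)$ also meets $I_0(v)$ for all $v\in S$ in some neighborhood of $u$, which may depend on $K$. The first lemma is a form of Fort's theorem [8].

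**LEMMA 3.1.** *The typical points form a dense $G_\delta$ subset of $S$.*

*Proof.* For $K\in\mathcal K$, the set $\{v\in S:\max_{y\in K}\phi(v,y)=0\}$ is closed, so its boundary relative to $S$ is closed and nowhere dense in $S$. A point is typical exactly when it lies in none of these countably many boundaries. The Baire category theorem applies. ∎

**LEMMA 3.2.** *Let $u\in S\cap B(\bar x,\delta)$ be typical and $I=I_0(u)$. Then $N(S,u)=V(u,I)$ and*

$$V(u,I)\cap\eta B_X\subset f'(u)+C(u,I). \tag{3.1}$$

*Proof.* Since $0\in N(S,u)$, (2.1) gives $-f'(u)\in C(u,I)$. A second use of (2.1) gives $N(S,u)\subset V(u,I)$.

Let $y\in I$ and let $h\in T(S,u)$ be a unit vector. Choose $u_k\to u$ in $S\setminus\{u\}$ with $(u_k-u)/\|u_k-u\|\to h$. As $u$ is typical, for large $k$ there are $y_k\in I_0(u_k)$ with $y_k\to y$. We have

$$\phi(u_k,y)-\phi(u,y)\le0\le\phi(u_k,y_k)-\phi(u,y_k).$$

Divide by $\|u_k-u\|$. By the mean value theorem and the continuity of $\phi'_x$, both quotients tend to $\langle\phi'_x(u,y),h\rangle$, which is therefore zero. Hence $V(u,I)\subset\hat N(S,u)\subset N(S,u)$. Now (3.1) is (2.1). ∎

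**LEMMA 3.3.** *Let $u\in Z$, and let $I\subset I_0(u)$ be a closed set satisfying* (3.1). *Then $u$ has a multiplier of mass at most $1$ whose support is $I$.*

*Proof.* By (3.1), $f'(u)\in V(u,I)$. If $I=\emptyset$, take $\nu=0$. Otherwise let $\nu_0$ be a probability measure on $I$ that charges each point of a countable dense subset, and put $b:=f'(u)+\int\phi'_x(u,y)\,d\nu_0\in V(u,I)$. For small $\theta>0$, (3.1) gives a finitely supported measure $\nu_1\ge0$ on $I$, of mass at most $1$, with

$$f'(u)+\int\phi'_x(u,y)\,d\nu_1=-\frac{\theta}{1-\theta}\,b.$$

Take $\nu:=(1-\theta)\nu_1+\theta\nu_0$. ∎

The three lemmas together give our result for smooth data.

**THEOREM 3.1.** *Let $\bar x$ be a local weak sharp minimum of* (SIP). *Then every typical point of $S\cap B(\bar x,\delta)$ is strictly complementary. In particular, strictly complementary points are dense in $S\cap B(\bar x,\delta)$.*

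To compare different solutions we use the following hypothesis:

(H1) $Y$ is at most countable, and $f$ and all $\phi(\cdot,y)$ are analytic on $X$.

For $u\in S$, let

$$J(u):=\{y\in Y:\ \phi(\cdot,y)\text{ vanishes on some neighborhood of }u\text{ in }S\}.$$

**THEOREM 3.2.** *Assume* (H1), *and let $\bar x$ be a local weak sharp minimum of* (SIP). *Put $J:=J(\bar x)$ and $r:=\dim V(\bar x,J)$. Then there are an open ball $W$ centered at $\bar x$ and a set $F_0\subset J$ with $|F_0|\le 2r$ for which the following statements hold:*

(i) *The set $A:=\{x\in W:\phi(x,y)=0\text{ for all }y\in J\}$ is an analytic submanifold of codimension $r$, with normal space $V(v,J)$ at each $v\in A$, and $f=f(\bar x)$ on $A$. Moreover, $S\cap W\subset A$, and the interior of $S\cap W$ relative to $A$ is dense in $S\cap W$.*

(ii) *Every $u\in S\cap W$ satisfies $J(u)=J$ and has a multiplier with support $J$. If $u$ is typical, then $I_0(u)=J$.*

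(iii) *An analytic function on $X$ that vanishes on a nonempty relatively open subset of $S\cap W$ vanishes on $A$. Near $\bar x$ it is a combination of the $\phi(\cdot,y)$, $y\in F_0$, with analytic coefficients.*

(iv) *For every finite $F$ with $F_0\subset F\subset J$, the identity* (1.3) *holds with functions $\lambda_y$ that are analytic and positive near $\bar x$ and satisfy $\sum_{y\in F}\lambda_y<1$.*

*Proof.* Near a typical point, $S$ will turn out to be an analytic manifold. Because $\eta$ in (2.1) does not depend on $u$, this manifold continues across a ball of fixed size, and the identity principle carries information from the typical point to $\bar x$.

We first fix the constants. Let $L$ bound $\|\phi'_x\|$ on $B(\bar x,\delta)\times Y$. Consider matrices $D$ with $n\le m$ rows in $X$, each row having norm at most $L$ and distance at least $\eta$ from the span of the preceding rows. Since $\det DD^T\ge\eta^{2n}$, there is $\kappa>0$, depending only on $m,\eta,L$, such that $\|D^T(DD^T)^{-1}\|\le\kappa$ for all such $D$. Put $\varepsilon:=\min\{\eta/4,\ 1/(2\kappa\sqrt m)\}$. By the compactness of $Y$, we may decrease $\delta$ so that

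$$\|f'(x)-f'(x')\|\le\varepsilon\quad\text{and}\quad\|\phi'_x(x,y)-\phi'_x(x',y)\|\le\varepsilon \tag{3.2}$$

for all $x,x'\in B(\bar x,\delta)$ and $y\in Y$. Let $W:=B(\bar x,\delta/12)$. In Steps 1–3, $u$ is any typical point of $S\cap W$, $V:=V(u,I_0(u))$, and $n:=\dim V$.

*Step 1: a manifold of uniform size.* Let $e\in V$ be a unit vector. Applying (3.1) to $\pm\eta e$, we find two points of $C(u,I_0(u))$ with difference $2\eta e$. Hence $|\langle\phi'_x(u,y),e\rangle|\ge\eta$ for some $y\in I_0(u)$. Taking $e$ orthogonal to the gradients already selected, we obtain $y_1,\dots,y_n\in I_0(u)$ such that

$$G:=(\phi(\cdot,y_1),\dots,\phi(\cdot,y_n))$$

has a Jacobian $D:=G'(u)$ of the kind considered above, with rows spanning $V$. Let $R:=D^T(DD^T)^{-1}$, an isomorphism of $\mathbb R^n$ onto $V$, and let $Q$ be the orthogonal projection onto $V^\perp$. Define

$$\Psi(x):=Q(x-u)+RG(x)\quad\text{for }x\in B(\bar x,\delta),$$

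the second term being absent if $n=0$. Then $\Psi(u)=0$, $\Psi'(u)=\mathrm{Id}$, and $\|\Psi'(x)-\mathrm{Id}\|\le\kappa\sqrt m\,\varepsilon\le1/2$ by (3.2). So $\Psi$ is an analytic diffeomorphism onto its image, with Lipschitz constant $3/2$. By the contraction principle, $\Psi(B(u,\delta/2))\supset B(0,\delta/4)$.

Put $U:=\Psi^{-1}(B(0,\delta/4))$. Points of $W$ are at distance less than $\delta/6$ from $u$, so $W\subset U$. The set

$$A_u:=\{x\in U:G(x)=0\}=\Psi^{-1}\big(V^\perp\cap B(0,\delta/4)\big)$$

is a connected analytic manifold of codimension $n$, and $G'$ has rank $n$ on $U$.

*Step 2: $S$ and $A_u$ coincide near $u$.* As $u$ is typical and $\mathcal K$ consists of singletons, $G$ vanishes on $S$ near $u$. Thus $S\subset A_u$ near $u$. Suppose that $x_k\in A_u\setminus S$ and $x_k\to u$. Let $u_k$ be a nearest point of $S$ to $x_k$, and let $h$ be a cluster point of $(x_k-u_k)/\|x_k-u_k\|$. By Lemma 3.2, $h\in N(S,u)=V$. Since $G(x_k)=G(u_k)=0$ for large $k$, also $Dh=0$, that is, $h\in V^\perp$. This contradicts $\|h\|=1$.

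Each $\phi(\cdot,y)$ with $y\in I_0(u)$ vanishes on $S$ near $u$, and so on a nonempty open subset of $A_u$. The same is true of $f-f(\bar x)$. By Lemma 2.2(a),

$$f=f(\bar x)\quad\text{and}\quad\phi(\cdot,y)=0\quad\text{on }A_u\text{ for all }y\in I_0(u). \tag{3.3}$$

*Step 3: $S\cap U\subset A_u$.* Let $x\in S\cap U$ and $x':=\Psi^{-1}(Q\Psi(x))\in A_u$. Then $Q(x'-u)=Q(x-u)$, so $x-x'\in V$. By (3.1), there are finitely many $z_i\in I_0(u)$ and $t_i\ge0$ with $\sum t_i\le1$ such that

$$\ell:=f-f(\bar x)+\sum_i t_i\,\phi(\cdot,z_i)$$

satisfies $\langle\ell'(u),x-x'\rangle=\eta\|x-x'\|$. We have $\ell(x)\le0$ because $x\in S$, and $\ell(x')=0$ by (3.3). The mean value theorem and (3.2) give

$$0\ge\ell(x)-\ell(x')\ge(\eta-2\varepsilon)\|x-x'\|.$$

Hence $x=x'\in A_u$.

*Step 4: comparison of typical points.* By Step 3 and (3.3), $I_0(u)\subset I_0(v)$ whenever $u,v\in S\cap W$ and $u$ is typical. So all typical points of $S\cap W$ have the same active set, namely $\bigcap_{v\in S\cap W}I_0(v)$. Since typical points are dense, this set equals $J(v)$ for every $v\in S\cap W$. In particular it equals $J$, and $J$ is closed.

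It follows that $A_u\cap W=A$ for every typical $u\in S\cap W$. The constraints indexed by $J$ vanish on $A$ and include the components of $G$. Therefore $V(v,J)$ is the normal space of $A$ at $v$, and $n=r$. Together with Steps 2 and 3, this proves (i).

A nonempty relatively open subset of $S\cap W$ contains a typical point $u$, and hence an open subset of $A_u$. Lemma 2.2(a) now gives the first assertion of (iii).

*Step 5: multipliers.* Let $v\in S\cap W$, and choose typical points $u_k\to v$. For $w\in V(v,J)\cap\eta B_X$, let $w_k$ be the orthogonal projection of $w$ onto $V(u_k,J)$. Normal spaces of $A$ vary continuously, so $w_k\to w$. Also $w_k\in f'(u_k)+C(u_k,J)$ by Lemma 3.2. Since $\phi'_x(u_k,\cdot)\to\phi'_x(v,\cdot)$ uniformly and $C(v,J)$ is compact, we obtain

$$V(v,J)\cap\eta B_X\subset f'(v)+C(v,J). \tag{3.4}$$

Lemma 3.3 finishes the proof of (ii).

By (3.4), $-f'(\bar x)$ is interior to $C(\bar x,J)$ relative to $V(\bar x,J)$. Lemma 2.1 gives $F_0\subset J$ with $|F_0|\le2r$ such that $-f'(\bar x)$ is interior to $C(\bar x,F_0)$ relative to the same space; if $r=0$, take $F_0=\emptyset$. Choose $z_1,\dots,z_r\in F_0$ with linearly independent gradients at $\bar x$. Near $\bar x$, the common zero set of the $\phi(\cdot,z_j)$ is a manifold of codimension $r$ containing $A$, so it coincides with $A$ there. Lemma 2.2(b) finishes the proof of (iii).

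Let $F$ be as in (iv). A relative interior point of the convex hull of a finite family is a convex combination of that family with all weights positive. Applying this to $C(\bar x,F)$, whose generators include $0$, we find $t_y>0$ with

$$\sum_{y\in F}t_y<1\quad\text{and}\quad f'(\bar x)+\sum_{y\in F}t_y\phi'_x(\bar x,y)=0.$$

The function $q:=f-f(\bar x)+\sum_{y\in F}t_y\phi(\cdot,y)$ vanishes on $A$, so $q=\sum_j a_j\phi(\cdot,z_j)$ near $\bar x$ with analytic $a_j$. From $q'(\bar x)=0$ we get $a_j(\bar x)=0$ for all $j$. Set $\lambda_{z_j}:=t_{z_j}-a_j$, and $\lambda_y:=t_y$ for the other $y\in F$. This proves (iv). ∎

The theorem yields an exact discretization, even when infinitely many constraints are needed to describe $S$.

**COROLLARY 3.1.** *Under the assumptions of Theorem* 3.2, *$\bar x$ is a local weak sharp minimum of the problem that keeps only the at most $2r$ constraints indexed by $F_0$. Near $\bar x$, the solution set of that problem is $A$.*

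*Proof.* If $r=0$, then $A=W$ and $f$ is constant on $W$. Otherwise let $\Phi_0:=\max_{y\in F_0}[\phi(\cdot,y)]_+$. By (iv), near $\bar x$,

$$f-f(\bar x)+\Phi_0=\sum_{y\in F_0}\lambda_y\big(\Phi_0-\phi(\cdot,y)\big)+\Big(1-\sum_{y\in F_0}\lambda_y\Big)\Phi_0\ \ge\ c\max_{y\in F_0}|\phi(\cdot,y)|$$

for some $c>0$. The right-hand side is at least a positive multiple of $d(\cdot,A)$, because $r$ of these functions define $A$ and have independent gradients. Points of $A$ are feasible for the smaller problem and have value $f(\bar x)$, so both assertions follow. ∎

Multiplying $f$ by a positive constant changes neither $S$ nor $J(\cdot)$, and only rescales the multipliers. We say that a point is *weak sharp up to scaling* if it is a local weak sharp minimum after such a multiplication.

**COROLLARY 3.2.** *Assume* (H1). *Suppose that $S$ is connected and that each of its points is weak sharp up to scaling. Then $J(u)$ and the local dimension $m-\dim V(u,J(u))$ of $S$ do not depend on $u\in S$. An analytic function on $X$ that vanishes on a nonempty relatively open subset of $S$ vanishes on $S$.*

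*Proof.* The two quantities are locally constant by (i) and (ii) of Theorem 3.2. By (iii), the set of points near which a given analytic function vanishes on $S$ is both open and closed in $S$. ∎

*Remark* 3.1. The set $S$ need not be a manifold with corners. Let $q\ge0$ be a nonconstant analytic function on $\mathbb R^{m-1}$, let $f=0$, and take the constraints $\pm t-q(w)\le0$ in the variables $(w,t)$. Moving in the $t$ direction shows that (1.1) holds with $\eta=1$. The set $S$ is pinched along the zero set of $q$, where the Mangasarian–Fromovitz and constant rank conditions both fail.

Neither half of (H1) can be omitted. In the next two examples $\bar x=0$.

*Example* 3.1 (two $C^\infty$ constraints). Let $\theta(s):=e^{-1/s}$ for $s>0$ and $\theta(s):=0$ for $s\le0$, and let $x=(s,t)$.

(a) Take $f=t/2$ and the constraints $-t-\theta(s)\le0$ and $-t-\theta(-s)\le0$. Then $\Phi=-t$, $S=\{t=0\}$, and $f+[\Phi]_+=|t|/2$. The unique multiplier at $(s,0)$ is $(1/2,0)$ for $s<0$ and $(0,1/2)$ for $s>0$. So there is no continuous selection of multipliers. Also $J(0)=\emptyset$ although $f$ is not constant.

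(b) Take $f=0$ and the constraints $-t\le0$ and $t-\theta(s)\le0$. Then (1.1) holds with $\eta=1$, but $S$ has dimension $1$ for $s<0$ and dimension $2$ for $s>0$.

*Example* 3.2 (quadratic constraints, any uncountable $Y$). An uncountable compact metric space $Y$ contains a Cantor set. By Tietze's theorem there is thus a continuous surjection $a:Y\to[-1,1]$.

(a) Put $e(y):=(\cos\pi a(y),\sin\pi a(y))$. For $(w,t)\in\mathbb R^2\times\mathbb R$, take

$$f=t/2,\qquad\phi((w,t),y)=-t-\langle w,e(y)\rangle^2.$$

Again $\Phi=-t$, $S=\{t=0\}$, and $f+[\Phi]_+=|t|/2$. A multiplier at $(w,0)$ has mass $1/2$ and is supported on $\{y:e(y)\perp w\}$. Letting $w\to0$ along the two axes shows that no selection is weak\* continuous. For a finite set of indices, there are arbitrarily small $w$ orthogonal to none of the corresponding $e(y)$, and then small negative values of $t$ are allowed. So $0$ is not even a local minimum of any finite subproblem.

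(b) Take $f=0$ and, writing $a=a(y)$,

$$\phi((s,t),y)=\begin{cases}t-(s-a)^2,&a\le0,\\ (1-a)(t-s^2)-at,&a\ge0.\end{cases}$$

For $|s|<1$ we have $\Phi=\max\{-t,\ t-[s]_+^2\}$. As in Example 3.1(b), (1.1) holds and the dimension of $S$ jumps at the origin.

In linear programming, interior point methods identify the set $J$ (cf. [10]). The identity (1.3) gives a nonconvex counterpart.

**PROPOSITION 3.1.** *In the setting of Theorem* 3.2, *let $Y$ be finite, and suppose that some $h\in X$ satisfies $\langle\phi'_x(\bar x,y),h\rangle<0$ for all $y\in J$. Let $\mu_k\to0^+$ and $x_k\to\bar x$, where $x_k$ minimizes*

$$f-\mu_k\sum_{y\in Y}\log(-\phi(\cdot,y))$$

*over $\{x\in O:\Phi(x)<0\}$ for a fixed open neighborhood $O$ of $\bar x$. Then $I_0(\bar x)=J$, so that $\bar x$ is strictly complementary. For $y\in J$ the ratios $s_{ky}:=-\phi(x_k,y)/\mu_k$ stay in a compact subset of $(0,+\infty)$, and $d(x_k,S)=O(\mu_k)$.*

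*Proof.* The point $x_k$ also minimizes

$$b_k(x):=\frac{f(x)-f(\bar x)}{\mu_k}-\sum_{y\in J}\log\frac{-\phi(x,y)}{\mu_k}-\sum_{y\notin J}\log(-\phi(x,y)).$$

Take a typical $u\in S\cap W\cap O$ so close to $\bar x$ that $\langle\phi'_x(u,y),h\rangle<0$ for $y\in J$. Since $I_0(u)=J$, the points $u+\mu_kh$ are admissible for large $k$, and $b_k(u+\mu_kh)$ is bounded. Hence $b_k(x_k)$ is bounded above. By (1.3) with $F=J$, for large $k$,

$$b_k(x_k)=\sum_{y\in J}\big(\lambda_y(x_k)s_{ky}-\log s_{ky}\big)+\sum_{y\notin J}\big(-\log(-\phi(x_k,y))\big).$$

Every summand is bounded below, so every summand is bounded above. This gives the assertion on $s_{ky}$ and shows that $\phi(\bar x,y)<0$ for $y\notin J$. Finally, $f(x_k)-f(\bar x)=O(\mu_k)$ by (1.3), and (1.1) bounds the distance. ∎

## 4. Exact certificates for polynomial optimization problems.

In this section $Y$ is finite, $f$ and $g_y:=-\phi(\cdot,y)$ are polynomials, and $Z$ is nonempty and compact. Let $S$ be the set of global minimizers and $p:=f-\min_Zf$. We use the following hypothesis:

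(H2) $S$ is connected, and each point of $S$ is weak sharp up to scaling.

The second part of (H2) holds if, near each point of $S$, there are $\eta,\tau>0$ such that $p\ge\eta\,d(\cdot,S)$ on $Z$ and $d(\cdot,Z)\le\tau[\Phi]_+$. Indeed, comparing $x$ with a nearest point of $Z$ gives $p(x)\ge\eta\,d(x,S)-(L+\eta)\tau[\Phi(x)]_+$, where $L$ is a local Lipschitz constant of $p$.

A *Schmüdgen certificate* for a polynomial writes it as a finite sum of terms $q^2\prod_{y\in I}g_y$ with $q\in\mathbb R[x]$ and $I\subset Y$. A *Krivine certificate* writes it as a nonnegative linear combination of products $\prod_y g_y^{\alpha_y}(1-g_y)^{\beta_y}$. Whenever Krivine certificates are mentioned, we make the usual assumption that $1$ and the $g_y$ generate the algebra $\mathbb R[x]$, and we scale the constraints so that $g_y<1$ on $Z$. Every polynomial that is positive on $Z$ has a Schmüdgen certificate [23] and a Krivine certificate [14] (see also [15]).

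The polynomial $p$ has zeros in $Z$, so these theorems do not apply to it. If it does have a certificate, the corresponding hierarchy of semidefinite or linear relaxations reaches the optimal value at a finite level.

Let $\mathfrak p$ be the ideal of polynomials vanishing on $S$, let $J:=\{y:g_y\in\mathfrak p\}$, and let $\mathfrak j$ be the ideal generated by the $g_y$ with $y\in J$. Under (H2), Corollary 3.2 shows that $J(u)=J$ on $S$. It also shows that $\mathfrak p$ is prime: if $ab\in\mathfrak p$ and $a\notin\mathfrak p$, then $b$ vanishes on a nonempty relatively open subset of $S$.

The ring of analytic germs at a point $u$ is flat over $\mathbb R[x]$ (cf. [17, Chapter III]). This means that every analytic relation among polynomials is an analytic combination of polynomial relations. Freezing the coefficients of that combination at $u$ gives the following fact:

(F) If $e_1,\dots,e_n\in\mathbb R[x]$ and $\sum_k a_ke_k=0$ near $u$ with analytic $a_k$, then $\sum_k c_ke_k=0$ for some $c_k\in\mathbb R[x]$ with $c_k(u)=a_k(u)$.

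The next lemma glues local identities. Passing through combinations with positive polynomial coefficients is an idea from [2, 22].

**LEMMA 4.1.** *Let $q$ belong to the ideal generated by $e_1,\dots,e_n\in\mathbb R[x]$. Suppose that near each point of $Z$ one has $q=\sum_k\lambda_ke_k$ with positive analytic $\lambda_k$. Then $q=\sum_kc_ke_k$ with polynomials $c_k$ that are positive on $Z$.*

*Proof.* Fix a polynomial vector $c^0$ with $q=\sum_kc^0_ke_k$. For $u\in Z$, apply (F) to $\lambda-c^0$ and add $c^0$. This gives a polynomial vector $c^u$ with $q=\sum_kc_k^ue_k$ whose components are positive near $u$. By compactness, there are $u_1,\dots,u_N$ and a continuous partition of unity $\chi_1,\dots,\chi_N$ on $Z$ such that $\sum_j\chi_jc^{u_j}$ has positive components on $Z$. Approximate $\chi_1,\dots,\chi_{N-1}$ uniformly on $Z$ by polynomials $w_j$, and put $w_N:=1-\sum_{j<N}w_j$. If the approximation is close enough, $c:=\sum_jw_jc^{u_j}$ is as required. ∎

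**THEOREM 4.1.** *Assume* (H2). *Then* (i) *and* (ii) *below are equivalent, and under the assumption made for Krivine certificates they are equivalent to* (iii):

(i) $p\in\mathfrak j$.

(ii) *$p=\sum_{y\in J}c_yg_y$ with polynomials $c_y$ that are positive on $Z$.*

(iii) *$p$ has a Krivine certificate.*

*Proof.* (i)⇒(ii). We apply Lemma 4.1. Near a point of $S$, the local identity is Theorem 3.2(iv) with $F=J$. If $u\in Z\setminus S$, then $p(u)>0$, so (i) forces $\sum_{y\in J}g_y(u)>0$. Near such a point, take every coefficient equal to $p/\sum_{y\in J}g_y$.

(ii)⇒(i) is clear, and (ii)⇒(iii) follows by applying Krivine's theorem to each $c_y$.

(iii)⇒(i). Each term of the certificate is nonnegative on $Z$ and therefore vanishes on $S$. As $\mathfrak p$ is prime and $1-g_y\notin\mathfrak p$, each nonzero term has a factor $g_y$ with $y\in J$. ∎

**THEOREM 4.2.** *Assume* (H2). *Then the following statements hold:*

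(i) *There is a polynomial $c_0$, positive on $Z$, such that $c_0p$ has a Schmüdgen certificate.*

(ii) *$p$ itself has a Schmüdgen certificate if and only if $p\in\mathfrak j+\mathfrak p^2$.*

*Proof.* By polarization, $\mathfrak p^2$ is generated by finitely many squares $q_k^2$ with $q_k\in\mathfrak p$, and we may take $q_1=p$. Let $e_1,\dots,e_n$ list these squares and the $g_y$ with $y\in J$. They generate $\mathfrak j+\mathfrak p^2$.

We claim that near each $u\in Z$, $p$ is a combination of the $e_i$ with positive analytic coefficients. If $u\notin S$, then $\sum_ie_i(u)\ge p(u)^2>0$, and every coefficient can be taken to be $p/\sum_ie_i$. If $u\in S$, parts (iii) and (iv) of Theorem 3.2 give $q_k^2=\sum_{y\in J}a_{ky}g_y$ and $p=\sum_{y\in J}\lambda_yg_y$ near $u$, with analytic coefficients and $\lambda_y>0$. For small $\varepsilon>0$, the identity

$$p=\sum_{y\in J}\Big(\lambda_y-\varepsilon\sum_ka_{ky}\Big)g_y+\varepsilon\sum_kq_k^2$$

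proves the claim.

Apply Lemma 4.1 to the zero polynomial and the list $-p,e_1,\dots,e_n$. We get $c_0p=\sum_ic_ie_i$ with $c_0,\dots,c_n$ positive on $Z$. Schmüdgen's theorem, applied to $c_1,\dots,c_n$, gives (i). If $p\in\mathfrak j+\mathfrak p^2$, then Lemma 4.1 applies to $p$ and $e_1,\dots,e_n$, and the same argument works with $c_0=1$.

Conversely, each term $q^2\prod_{y\in I}g_y$ of a certificate for $p$ vanishes on $S$. Since $\mathfrak p$ is prime, either $q\in\mathfrak p$ or $I$ meets $J$. So the term lies in $\mathfrak j+\mathfrak p^2$. ∎

**COROLLARY 4.1.** *Assume* (H2), *and suppose that $\mathfrak j$ is prime. This is so, for instance, if the constraints indexed by $J$ are affine or consist of one irreducible polynomial. Then statement* (ii) *of Theorem* 4.1 *holds. Hence $p$ has a Schmüdgen certificate and, under the assumption made above, a Krivine certificate.*

*Proof.* Fix $u\in S$. By Theorem 3.2(iv) and (F), there is a polynomial $c$ with $c(u)=1$ and $cp\in\mathfrak j$. All members of $\mathfrak j$ vanish at $u$, so $c\notin\mathfrak j$. Hence $p\in\mathfrak j$, and Theorems 4.1 and 4.2 apply. ∎

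*Remark* 4.1. When all constraints are affine, applying Handelman's theorem [11] to the $c_y$ gives the polytope certificate of [2, section 7]. Our arguments give no bound on the degree of a certificate.

The membership conditions are not automatic, and connectedness cannot be dropped.

*Example* 4.1. Let $x=(s,t)$.

(a) Describe $Z=[0,1]^2$ by the polynomials $s$, $1-s$, $t(3-s)$, $1-t$, and let $f=t$. The active gradients are linearly independent and $p=d(\cdot,S)$ on $Z$, so (H2) holds. Here $\mathfrak p=(t)$ and $\mathfrak j=(t(3-s))$. An identity $t=a\,t(3-s)+b\,t^2$ would give $1=a(3-s)+bt$, which fails at $(3,0)$. So $p$ has no Schmüdgen certificate.

(b) Describe $Z$ by $t$, $s$, $3-s-t$, $(s-1)(s-3)$, and let $f=t(2-s)$. Then $Z$ is a trapezoid together with the point $(3,0)$, and $S=([0,1]\times\{0\})\cup\{(3,0)\}$. The active gradients are independent along the segment and positively span $\mathbb R^2$ at $(3,0)$, and $p\ge d(\cdot,S)$ on $Z$. Thus every minimizer is weak sharp up to scaling. Moreover, $p\in\mathfrak j=(t)$.

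Suppose that $c_0p$ has a Schmüdgen certificate with $c_0>0$ on $Z$. Write it as $a+bt$, where $a$ and $b$ are certificates using only the last three constraints. These three are positive on $(0,1)\times\{0\}$, where $a$ vanishes, so $t^2$ divides $a$. Hence $c_0\cdot(2-s)=b$ on the line $t=0$. At $(3,0)$ the left-hand side is negative and the right-hand side is nonnegative, a contradiction.

## 5. Calmness for countably many analytic inequalities.

As in [12, 25], give $C(Y)$ the maximum norm and consider

$$M(g):=\{x\in X:\ \phi(x,y)\le-g(y)\text{ for all }y\in Y\},\qquad g\in C(Y).$$

Calmness of $M$ at $(0,\bar x)$, where $\bar x\in M(0)=Z$, means that for some $\tau>0$ one has $d(x,M(0))\le\tau\|g\|$ whenever $g$ is near $0$ and $x\in M(g)$ is near $\bar x$. By [25, section 4], this is (1.1) with $f=0$, in which case $S=Z$.

Under (H1), Theorem 3.2 therefore shows that a calm system defines, near $\bar x$, the closure of an open subset of an analytic manifold. This is a counterpart for inequalities of the theorem in [1]. It leads to a nonconvex version of Gordan's theorem of the alternative. We call $x$ *strictly feasible* if $\Phi(x)<0$.

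**THEOREM 5.1.** *Assume* (H1) *with $f=0$, and let $M$ be calm at $(0,\bar x)$. Then the following statements are equivalent:*

(i) $J(\bar x)=\emptyset$.

(ii) *The strictly feasible points are dense in $Z$ near $\bar x$.*

(iii) *$\bar x$ is a limit of strictly feasible points.*

(iv) *There is no identity $\sum_{y\in F}\lambda_y\phi(\cdot,y)=0$ near $\bar x$ with $F\subset Y$ nonempty and finite and with positive analytic $\lambda_y$.*

*Proof.* If (i) holds, then by Theorem 3.2(ii) no constraint is active at a typical point near $\bar x$. Such points are strictly feasible because $Y$ is compact, and (ii) follows from Lemma 3.1. The implication (ii)⇒(iii) is immediate. The sum in (iv) is negative at every strictly feasible point near $\bar x$, so (iii)⇒(iv). If (i) fails, then Theorem 3.2(iv), applied with a nonempty $F$, shows that (iv) fails. ∎

Finally, a familiar property of convex systems carries over to these calm analytic systems.

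**COROLLARY 5.1.** *Assume* (H1) *with $f=0$. Suppose that $Z$ is connected and that $M$ is calm at $(0,u)$ for every $u\in Z$. Then $Z$ has the same dimension at all of its points. If there is one strictly feasible point, then the strictly feasible points are dense in $Z$.*

*Proof.* By Corollary 3.2, the local dimension and $J(\cdot)$ are constant on $Z$. At a strictly feasible point $J(\cdot)$ is empty, so it is empty everywhere, and Theorem 5.1 applies at each point of $Z$. ∎
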